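# Parallel 1/d-Approximate Weighted Hypergraph Matching in O(log m) Rounds and Linear Expected Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized parallel algorithm for weighted matching in hypergraphs with $m$ edges, rank $d\ge2$, maximum degree $\Delta$ and total edge size $\kappa$. The weights are arbitrary positive numbers, and arithmetic on them has unit cost. Every run returns a maximal matching with at least $1/d$ of the optimum weight, which is the guarantee of the sequential greedy algorithm. The expected work is $O(\kappa)$, and the number of rounds is $O(\log m)$ w.h.p. The resulting time is $O((\log\Delta+\log d)\log m)$ on a CREW PRAM, and $O(\log\kappa)$ if concurrent writes can be combined by sum and by maximum. For unbounded rank, we know of comparable earlier bounds only without weights. The core of the algorithm also gives a $1/\beta$-approximate maximum weight independent set in $O(\log N)$ CONGEST rounds w.h.p., for $N$-node graphs with neighborhood independence $\beta$ and polynomially bounded integer weights.

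## 1 Introduction

We study how fast a heavy matching of a hypergraph can be found in parallel. A matching is a set of pairwise disjoint edges, and maximizing its weight is NP-hard once edges may have three vertices. If edges have at most $d$ vertices, taking them greedily by decreasing weight gives $1/d$ of the optimum. Computing this particular matching is P-complete, because the lexicographically first maximal independent set is a special case [9].

Reinstädtler, Schulz, Sitchinava and Walliser [19] study the *local max* algorithm, which in every round matches all edges that are heavier than their neighbors. They prove the ratio $1/d$ when the algorithm uses the given weights. They prove a bound of $O(\log m)$ rounds when it replaces the weights by fresh random numbers. Their implementation combines the two settings by adding noise to the weights. This does not work in the worst case: even noise as large as the largest weight can leave $\Omega(\sqrt{m/\log m})$ rounds (Lemma 4). The question remains whether one algorithm can have the ratio $1/d$, logarithmically many rounds and linear work on every weighted input.

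**Our Contribution.** We answer this question positively.

**Theorem 1.** *Let $H$ be a hypergraph of rank $d\ge 2$ with arbitrary positive weights. Assume that arithmetic operations and drawing a random number take unit time. There is a randomized algorithm that always returns a maximal matching with at least $1/d$ of the maximum weight. Its expected work is $O(\kappa)$. W.h.p. it uses $O(\log m)$ rounds and a constant number of global steps, and its running time is*

1. *$O((\log\Delta+\log d)\log m)$ on a CREW PRAM,*
2. *$O(\log\log\Delta\,\log m+\log d)$ on a Sum-CRCW PRAM,*
3. *$O(\log\kappa)$ on a CRCW PRAM that can combine writes by sum and by maximum.*

We are not aware of an earlier PRAM algorithm with ratio exactly $1/d$ and polylogarithmic time for arbitrary weights and unbounded rank, even with polynomial work. The table lists the closest results. The three distributed algorithms come without a work bound.

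| Algorithm | Weights | Ratio | Rounds | Work |
|---|---|---|---|---|
| Local max [19] | unit | $1/d$ | $O(\log m)$ | $O(\kappa\log m)$; $O(\kappa)$ stated for a variant |
| Random greedy [6] | unit | $1/d$ | $O(\log m)$ | $O(\kappa)$ expected |
| [15], unbounded messages | arbitrary | $1/d$ | $O(\log^2m)$ | – |
| [3] on the line graph | integers $\le W$ | $1/d$ | $O(\log m\log W)$ | – |
| [10], deterministic | integers $\le W$ | $(1-\varepsilon)/d$ | $O(\log^2(d\Delta W)\log\frac1\varepsilon+\log^*m)$ | – |
| **Theorem 1** | arbitrary | $1/d$ | $O(\log m)$ | $O(\kappa)$ expected |

The algorithm uses the local-ratio technique, in which a selected edge subtracts its remaining weight from its neighbors. Our proof has three new parts.

* **Rounds.** We run local max on the remaining weights, but an edge that loses a conflict halves its probability of taking part. Subtraction keeps reordering the edges. A potential argument shows that this costs only an *additive* $O(\log(1/\varepsilon))$ rounds if we ignore edges that are down to an $\varepsilon$ fraction of their weight.
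* **Exactness.** For $\varepsilon=1/(3m)$, a single exchange at the heaviest edge recovers the loss caused by ignoring these edges.
* **Work.** Runs with small participation probabilities are cheap, and they make the remaining conflicts sparse in whatever way the weights are reordered. A constant number of such runs shrinks the input by a factor of $\Omega(\log m)$ in expectation.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 presents and analyzes the algorithms. Section 5 implements them and completes the proof of Theorem 1. Section 6 concludes.

## 2 Preliminaries

### 2.1 Basic Concepts

**Hypergraphs.** Let $H=(V,E,\omega)$ have $m\ge2$ nonempty edges, weights $\omega:E\to\mathbb R_{>0}$ and no isolated vertices. The *rank* $d\ge2$ is the largest edge size, and $\Delta$ is the largest number of edges at a vertex. For $A\subseteq E$ we write $\kappa(A)=\sum_{e\in A}|e|$, and $\kappa=\kappa(E)\le dm$. Two distinct edges are *neighbors* if they intersect. The neighbors of $e$ form the set $N(e)$, and $N[e]=N(e)\cup\{e\}$.

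**Matching.** The weight of a matching $M$ is $\omega(M)=\sum_{e\in M}\omega(e)$. It is *maximal* if it meets every edge of $H$.

**Line Graph.** The line graph has the edges of $H$ as nodes and joins neighbors. Its independent sets are the matchings of $H$. Our algorithms never construct it.

**Randomness.** A uniform number in $[0,1]$ can be drawn in unit time. A bound holds *w.h.p.* if, for any constant $c$, it fails with probability at most $m^{-c}$. The hidden constant may depend on $c$.

### 2.2 Computational Models

We measure PRAM algorithms by time and by work, the total number of operations. The CREW PRAM allows concurrent reads but no concurrent writes. The Sum-CRCW PRAM adds up values that are written to one cell at the same time. We also consider a CRCW PRAM on which a write step may combine values either by sum or by maximum. We read $\log\log\Delta$ as at least $1$.

As in [19], the input consists of two arrays, listing the vertices of each edge and the edges at each vertex.

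In the distributed CONGEST model, the $N$ nodes of a graph exchange $O(\log N)$-bit messages with their neighbors in synchronous rounds. The LOCAL model has no bound on the message size. Neither model charges for local computation.

## 3 Related Work

**Matching in Graphs.** Birn et al. [5] analyze local max on graphs with random weights. For arbitrary weights, Koufogiannakis and Young [15] obtain the ratio $1/2$ in $O(\log N)$ distributed rounds.

**Matching in Hypergraphs.** Without weights, local max with fresh random priorities is Luby's algorithm [16] on the line graph. The linear work bound stated in [19] appeals to Luby's analysis. That analysis measures progress in edges of the line graph rather than in $\kappa$, so we do not rely on this bound. Blelloch and Brady [6] compute the random greedy matching with $O(\kappa)$ expected work and $O(\log^2m)$ depth, using the round bound of Fischer and Noever [11]. Bakhshan et al. [1] extend it to $b$-matchings, with a bound of $m$ rounds.

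With weights, the algorithm of [15] attains $1/d$ in $O(\log^2m)$ LOCAL rounds. The PRAM results of that paper concern only constraints with two variables. Harris [13] gives a deterministic LOCAL algorithm with ratio $\Omega(1/d)$. With exponential local computation, even $1-\varepsilon$ is possible in LOCAL [7]. Sequential algorithms beat $1/d$ by a constant factor [4, 22], with running times that are far from linear and at least exponential in $d$.

**Related Problems.** Bar-Yehuda et al. [3] approximate the maximum weight independent set with $O(\log W)$ maximal independent set computations, where $W$ is the largest integer weight. They state the ratio in terms of the maximum degree. On line graphs of rank-$d$ hypergraphs the same argument gives $1/d$. Kawarabayashi et al. [14] and Faour et al. [10] use repeated weight subtraction to improve a weaker approximation.

**Techniques We Borrow.** Lemma 1 is the standard local-ratio argument [2], in the form with vertex prices used in [15, 17, 18]. Ignoring edges of small remaining weight appears in [17, 18]. Halving and doubling a marking probability in response to conflicts is due to Scott, Jeavons and Xu [20]. Ghaffari [12] proved a per-node round bound for such a rule. Both papers treat maximal independent sets, where a selected node removes all its neighbors, whereas a selected edge here may only reorder them. The sum of minima that measures sparsity in Section 4.2 is familiar from Chiba and Nishizeki [8].

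## 4 Algorithms for Weighted Hypergraph Matching

We first describe a sequential procedure whose guarantee does not depend on the order in which edges are selected. We then select the edges in parallel.

### 4.1 Sequential Algorithm

Every vertex has a *price* $\pi(v)$, initially $0$. For a vertex set $U$ let $\pi(U)=\sum_{v\in U}\pi(v)$. The *residual* of an edge is
$$r(e)=\omega(e)-\pi(e).$$
For a parameter $\varepsilon\in(0,1)$, an edge is *active* if $r(e)>\varepsilon\,\omega(e)$.

To *push* an edge $e$ of positive residual, we record $y_e=r(e)$, put $e$ on a stack, and add $y_e$ to the price of each of its vertices. Afterwards $r(e)\le0$, and the residual of every neighbor has dropped by at least $y_e$. Residuals never increase, so inactive edges stay inactive. Disjoint edges can be pushed simultaneously.

At the end we *unwind* the stack. We go through it from the last push to the first and add an edge to $M$ if it is disjoint from all edges added so far.

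**Approximation Guarantee.**

**Lemma 1.** *After any sequence of pushes, let $Y$ be the sum of the recorded values. Unwinding gives a matching $M$ with $\omega(M)\ge Y$. Every matching $O$ satisfies*
$$\omega(O)\le dY+\sum_{e\in O}r(e).$$

*Proof.* When $e\in M$ was pushed we had $\omega(e)=y_e+\pi(e)$. So $\omega(e)$ is at least $y_e$ plus the values of all neighbors pushed before $e$. Every pushed edge outside $M$ has a neighbor in $M$ that was pushed later. Summing over $M$ gives $\omega(M)\ge Y$.

The edges of $O$ are disjoint, so $\sum_{e\in O}(\omega(e)-r(e))\le\pi(V)\le dY$. ∎

If no edge is active, Lemma 1 gives the ratio $(1-\varepsilon)/d$. To remove $\varepsilon$, we need to find two disjoint edges without testing all pairs.

**Lemma 2.** *Suppose $F\subseteq E$ contains $d$ pairwise disjoint edges. If $f\in F$ minimizes $s(f)=\sum_{g\in F}|f\cap g|$, then $f$ is disjoint from some edge of $F$.*

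*Proof.* Let $o_1,\dots,o_d\in F$ be pairwise disjoint. Then $\sum_i s(o_i)\le\sum_{g\in F}|g|\le d|F|$, so $s(f)\le|F|$. If $f$ met every edge of $F$, it would meet every $o_i$ and so have $d\ge2$ vertices. This would give $s(f)\ge|f|+|F|-1>|F|$. ∎

The complete algorithm is as follows.

> **Algorithm 1: Match$(H)$**, with $\varepsilon=1/(3m)$
>
> 1. Let $e^*$ be a heaviest edge and $w^*=\omega(e^*)$.
> 2. Push active edges of $E\setminus N[e^*]$ until this set has no active edge.
> 3. Let $F=\{f\in N[e^*]: r(f)\ge\frac23w^*\}$, and let $f\in F$ minimize $s(f)$. If some $g\in F$ is disjoint from $f$, push $f$ and $g$. Otherwise push $e^*$.
> 4. Unwind the stack and extend the result to a maximal matching.

Step 2 puts no price on the vertices of $e^*$. Hence $r(e^*)=w^*$ in Step 3, and $F$ is nonempty.

**Lemma 3.** *Whichever edges are pushed in Step 2, Algorithm 1 returns at least $1/d$ of the maximum weight.*

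*Proof.* Let $O$ be a maximum weight matching, and take $Y$ and $r$ after Step 2. Each edge of $O\setminus N[e^*]$ has residual at most $w^*/(3m)$. By Lemma 1,
$$\omega(O)\le dY+\tfrac13w^*+\sum_{e\in O\cap N[e^*]}r(e).$$
The last sum has at most $d$ terms, each at most $w^*$.

Suppose fewer than $d$ edges of $O$ lie in $F$. Then the sum is at most $(d-1)w^*+\frac23w^*$, so $\omega(O)\le d(Y+w^*)$. Either branch of Step 3 adds at least $w^*$ to the recorded values.

Otherwise $F$ contains $d$ pairwise disjoint edges. By Lemma 2, Step 3 pushes two edges and adds at least $\frac43w^*$. In this case $\omega(O)\le dY+(d+\frac13)w^*\le d(Y+\frac43w^*)$.

In both cases the first part of Lemma 1, applied after Step 3, finishes the proof. ∎

### 4.2 Parallel Algorithms

It remains to make all edges of a given set inactive quickly. We first show that adding noise to local max does not give a good round bound.

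**Lemma 4.** *For every even $\ell\ge 2$ there is a 3-uniform hypergraph with $m=O(\ell^2\log\ell)$ edges and weights in $\{1,\dots,\ell\}$ with the following property. Let $0<\sigma\le\ell$, and let local max add fresh independent noise, uniform in $[0,\sigma]$, to the original weights in each round. Then with probability at least $1-1/\ell$ it needs at least $\ell/2=\Omega(\sqrt{m/\log m})$ rounds.*

*Proof.* Take vertices $u_0,\dots,u_\ell$. For $1\le i\le\ell$, bundle $i$ consists of $b=\lceil3\ell\ln\ell\rceil$ edges of weight $i$. Each contains $u_{i-1}$, $u_i$ and one private vertex.

In a given round, the largest noise in a given bundle exceeds $\sigma-1$, except with probability at most $(1-1/\ell)^b\le\ell^{-3}$. Assume that this holds for all remaining bundles in the first $\ell/2$ rounds. Then the best edge of bundle $i+1$ beats all of bundle $i$. Only the last remaining bundle can contain a locally maximal edge, so each round removes at most the last two bundles. ∎

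**Rounds.** A *round* on an edge set $A$ uses a linear order of the active edges of $A$ and a probability $p(e)$ for each of them. Both may depend on earlier rounds. Every active edge of $A$ is *marked* independently with probability $p(e)$. An active edge of $A$, marked or not, is *blocked* if a marked neighbor precedes it, and *free* otherwise. The edges that are marked and free form a matching, and we push them.

An index $t$ refers to the state at the start of round $t$. The next lemma says that many free edges cause many pushes, although the events of being free may be strongly correlated.

**Lemma 5.** *Consider a fixed number of rounds and numbers $g_t(f)\in[0,1]$ that are determined before round $t$. Let*
$$X=\sum_t\ \sum_{f\text{ free in round }t}p_t(f)g_t(f),\qquad Z=\sum_t\ \sum_{f\text{ pushed in round }t}g_t(f).$$
*Then $\mathbb E[\exp(X/2-Z)]\le1$.*

*Proof.* Reveal the marks round by round, and within a round in the order of that round. Before we reveal the mark of $f$, we know whether $f$ is free. A blocked edge contributes nothing. A free edge, with $p=p_t(f)$ and $g=g_t(f)$, contributes a factor of conditional expectation
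$$\exp(pg/2)\,\bigl(1-p(1-\exp(-g))\bigr)\le\exp(pg/2)\,(1-pg/2)\le1.$$
Here we used $1-\exp(-g)\ge g/2$ on $[0,1]$. ∎

**Local Max with Back-Off.** Algorithm 2 orders the edges by decreasing residual and breaks ties by identifier. If all probabilities were kept at $1$, it would be the local max algorithm.

> **Algorithm 2: BackOff$(A,\tau,T)$**, with $0<\tau\le1$
>
> 1. Set $p(e)\leftarrow\tau$ for all $e\in A$.
> 2. Repeat $T$ times:
>    * Perform a round on $A$ in the order of decreasing residual.
>    * For every edge $e$ that was blocked, set $p(e)\leftarrow p(e)/2$.
>    * For every edge $e$ that was free, set $p(e)\leftarrow\min\{2p(e),\tau\}$.

**Theorem 2.** *Let $e\in A$, $\varepsilon,\delta\in(0,1)$ and $T>62\ln\frac{2|N[e]|}{\varepsilon\delta}$. From any nonnegative starting prices, BackOff$(A,1,T)$ leaves $e$ inactive with probability at least $1-\delta$.*

We prove a statement for general $\tau$, which we need again later. Fix $e\in A$ and put
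$$g_t(f)=\min\{1,\ r_t(f)/r_t(e)\}$$
if $f\in N(e)\cap A$ and both $e$ and $f$ are active at the start of round $t$. Otherwise put $g_t(f)=0$. Let $X(e)$ and $Z(e)$ be the sums of Lemma 5 for these numbers. Call a round *clear* for $e$ if $e$ is free and $p_t(e)=\tau$.

**Claim 1.** *Let $\Lambda\ge\ln\frac{2|N[e]|}{\varepsilon\delta}$. With probability at least $1-\delta$, the following implication holds for BackOff$(A,\tau,T)$. If $e$ is active at the end, then $X(e)\le2\Lambda$, and at most $62\Lambda$ rounds are not clear for $e$.*

*Proof.* Define the *load* of $e$ as $L_t=\sum_fp_t(f)g_t(f)$ for $1\le t\le T+1$. Let $X_t$ and $Z_t$ be the contributions of round $t$ to $X(e)$ and $Z(e)$. Let $B$ be the number of rounds in which $e$ is blocked.

*Two tail bounds.* By Lemma 5 and Markov's inequality, with probability at least $1-\delta/2$,
$$X(e)\le2Z(e)+2\ln(2/\delta).\tag{1}$$
Every active neighbor $f\in A$ that precedes $e$ has $g_t(f)=1$. Given the past, $e$ is therefore blocked in round $t$ with probability at most $q_t=\min\{1,L_t\}$. So the round multiplies $2^B$ by a factor of conditional expectation at most $1+q_t\le\exp(q_t)$. Hence $\mathbb E[2^B\exp(-\sum_{t\le T}q_t)]\le1$, and with probability at least $1-\delta/2$,
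$$B\ln2\le\sum_{t\le T}q_t+\ln(2/\delta).\tag{2}$$
From now on assume (1), (2), and that $e$ is active at the end. The rest of the proof is deterministic.

*The free load is small.* Put $\rho_t=\ln(r_t(e)/r_{t+1}(e))\ge0$. Since $r_1(e)\le\omega(e)$ and $r_{T+1}(e)>\varepsilon\omega(e)$,
$$\sum_{t\le T}\rho_t\le\ln(1/\varepsilon).$$
A pushed neighbor $f$ lowers the residual of $e$ by at least $r_t(f)\ge g_t(f)r_t(e)$. Thus $r_{t+1}(e)\le(1-Z_t)r_t(e)$, which gives $Z_t\le\rho_t$. So $Z(e)\le\ln(1/\varepsilon)$, and (1) yields $X(e)\le2\Lambda$.

*The remaining load decays.* Residuals only fall, so $g_{t+1}(f)\le\exp(\rho_t)g_t(f)$. Blocked neighbors halve their probability, and free neighbors at most double it. Therefore
$$L_{t+1}\le\exp(\rho_t)\,(L_t/2+2X_t).$$
We also have
$$\frac{1+L_t/2}{1+L_t}=1-\frac{L_t}{2(1+L_t)}\le\exp(-q_t/4).$$
Together these give
$$1+L_{t+1}\le\exp(\rho_t)(1+L_t/2)(1+2X_t)\le(1+L_t)\exp(\rho_t+2X_t-q_t/4).$$
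Multiply over all rounds and use $L_{T+1}\ge0$ and $1+L_1\le|N[e]|$. We obtain
$$\sum_{t\le T}q_t\le4\bigl(\ln|N[e]|+\ln(1/\varepsilon)+2X(e)\bigr)\le20\Lambda.$$
By (2), $B\le21\Lambda/\ln2\le31\Lambda$.

*Counting rounds.* In a round that is not clear, $p(e)$ is either halved or doubled. It starts at $\tau$ and never exceeds $\tau$, so there are no more doublings than halvings. Hence at most $2B\le62\Lambda$ rounds are not clear. ∎

*Proof of Theorem 2.* For $\tau=1$, an edge is pushed in its first clear round. If $e$ is active at the end, then none of the $T$ rounds was clear. By Claim 1 this has probability at most $\delta$. ∎

With Lemma 3, this already gives the ratio $1/d$ in $O(\log m)$ rounds w.h.p. The work is $O(\kappa\log m)$.

**Work-Optimal Algorithm.** We now arrange that few edges take part in a typical round. The *volume* of a round is the total size of the edges that take part in it. Section 5 shows that the work of a round is proportional to its volume.

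Consider $R$ rounds on $A$ in which all probabilities are at most $\tau$. Make every edge a *candidate* in every round independently with probability $\tau$, and mark an active candidate with probability $p(e)/\tau$. This does not change the distribution of the process. An edge that is never a candidate influences no other edge. We leave it out of the computation, although it still appears in the analysis. Each edge then takes part with probability at most $\tau R$, so the expected total volume is at most
$$\tau R^2\kappa(A).\tag{3}$$

For the work-optimal algorithm we fix
$$\varepsilon=\frac1{3m},\qquad\delta=\frac1{m^2},\qquad\Lambda=\ln(6m^4),\qquad K=\bigl\lceil(126\Lambda)^{1/4}\bigr\rceil,\qquad T=K^4=\Theta(\log m).$$
This $\Lambda$ satisfies the hypothesis of Claim 1 for every edge.

The *size order* lists the edges by decreasing size, with ties broken by identifier. Two subroutines use it. Both *defer* some edges, which means setting them aside for later.

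* **Thin$(A,k)$** performs $K^3$ rounds on $A$ in the size order, with all probabilities equal to $1/(kK^2)$. Afterwards it draws an independent test set $Q$, which contains each edge of $A$ independently with probability $1/(kK)$. It defers the set $D$ of edges of $A$ that are preceded by a neighbor in $Q$. It returns the set $A'$ of active edges of $A\setminus D$, together with $D$.
* **Spread$(A)$** assigns every edge of $A$ independently and uniformly to one of $T$ rounds. It defers and returns the edges that are preceded by a neighbor assigned to the same round. Every other edge is pushed in its round if it is still active then.

> **Algorithm 3: Exhaust$(A)$**
>
> 1. Repeat the following *pass* four times:
>    * Run BackOff$(A,K^{-8},T)$ and remove the inactive edges from $A$.
>    * For $k=K^8,K^7,K^6,K^5,K^4$, run Thin$(A,k)$ and replace $A$ by $A'$.
>    * Run Spread$(A)$.
>    * Replace $A$ by the set of all edges deferred in this pass.
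> 2. While $A$ contains an active edge, run BackOff$(A,1,T)$.

**Theorem 3.** *Exhaust$(A)$ pushes only active edges of $A$ and leaves all edges of $A$ inactive. It uses $O(\log m)$ rounds w.h.p., and its expected total volume is $O(\kappa(A))$.*

We measure the conflicts within a set $A$ by
$$\Psi(A)=\sum_{\substack{\{e,f\}\subseteq A\\ f\in N(e)}}\min\{|e|,|f|\}=\sum_{e\in A}|e|\,a_A(e),$$
where $a_A(e)$ is the number of neighbors in $A$ that precede $e$ in the size order. This quantity does not involve the weights. The next three claims treat the three steps of a pass.

**Claim 2.** *Let $A'$ be the set of edges of $A$ that are active after BackOff$(A,\tau,T)$. Then $\mathbb E[\Psi(A')]\le2\kappa(A)/\tau$.*

*Proof.* With probability at least $1-1/m$, the implication of Claim 1 holds for all edges of $A$. Assume this, and let $e,f\in A'$ be neighbors. At least $T-124\Lambda\ge2\Lambda$ rounds are clear for both. In such a round, $f$ contributes $\tau$ to $X(e)$ if $r_t(f)\ge r_t(e)$, and otherwise $e$ contributes $\tau$ to $X(f)$. Different pairs contribute different terms, so
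$$2\Lambda\tau\,\Psi(A')\le\sum_{e\in A'}|e|X(e)\le2\Lambda\,\kappa(A).$$
We always have $\Psi(A')\le m\kappa(A)$. The exceptional event therefore adds at most $\kappa(A)\le\kappa(A)/\tau$ to the expectation. ∎

**Claim 3.** *For $k\ge1$, the sets returned by Thin$(A,k)$ satisfy*
$$\mathbb E[\kappa(D)]\le\frac{\Psi(A)}{kK},\qquad\mathbb E[\Psi(A')]\le\frac{2k\,\kappa(A)+4\Psi(A)}{K}.$$

*Proof.* Write $\tau=1/(kK^2)$ and $a=a_A(e)$. The test probability is $K\tau$. So $e$ is deferred with probability at most $K\tau a$, which gives the first bound.

Call $e$ *bad* if $e\notin D$ and $e$ is blocked in more than a quarter of the rounds. In each round it is blocked with probability at most $\tau a$. By Markov's inequality, the second condition has probability at most $4\tau a$. The test set is independent of the rounds, so
$$\Pr[e\text{ is bad}]\le4\tau a\exp(-K\tau a)\le2/K,$$
where we used $x\exp(-x)\le1/2$. Pairs that contain a bad edge thus contribute at most $4\Psi(A)/K$ to $\mathbb E[\Psi(A')]$.

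Let $\Psi'$ be the contribution of the other pairs of $A'$. For a fixed $e$, apply Lemma 5 with $g_t(f)=1$ if $e$ and its neighbor $f\in A$ are active and $r_t(f)\ge r_t(e)$, and $g_t(f)=0$ otherwise. Call the resulting sums $X'(e)$ and $Z'(e)$. Pushing such an $f$ makes $e$ inactive, so $e\in A'$ implies $Z'(e)=0$. Since $x\le\exp(x/2)$, Lemma 5 gives
$$\mathbb E\bigl[\mathbf 1_{e\in A'}\,X'(e)\bigr]\le1.$$

Two neighbors in $A'$ that are not bad are both free in at least $K^3/2$ rounds. In each of these rounds, one of them contributes $\tau$ to the sum $X'$ of the other. Hence
$$\frac{\tau K^3}{2}\,\Psi'\le\sum_{e\in A'}|e|X'(e).$$
The right side has expectation at most $\kappa(A)$, and $\tau K^3=K/k$. So $\mathbb E[\Psi']\le2k\kappa(A)/K$. ∎

**Claim 4.** *The edges deferred by Spread$(A)$ have expected total size at most $\Psi(A)/T$. All other edges of $A$ end inactive, and the total volume is $\kappa(A)$.*

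*Proof.* An edge $e$ is deferred with probability at most $a_A(e)/T$. The edges of one round that are not deferred are pairwise disjoint, so the active ones can be pushed together. Every edge takes part in one round. ∎

*Proof of Theorem 3.* Consider a pass that starts with a set of total size $\kappa_0$. By Claim 2, its first step leaves $\mathbb E[\Psi(A)]\le2K^8\kappa_0$.

Suppose $\mathbb E[\Psi(A)]\le ck\kappa_0$ before a call Thin$(A,k)$. By Claim 3, the call defers edges of expected size at most $c\kappa_0/K$, and afterwards
$$\mathbb E[\Psi(A)]\le(2+4c)(k/K)\kappa_0.$$
There are five calls, so $c$ remains bounded by an absolute constant. After the last call, $\mathbb E[\Psi(A)]=O(K^3\kappa_0)$. By Claim 4, Spread defers edges of expected size $O(\kappa_0/K)$.

The whole pass therefore defers edges of expected size $O(\kappa_0/K)$, and all its other edges end inactive.

The expected volume of the pass is $O(\kappa_0)$. By (3), BackOff contributes at most $K^{-8}T^2\kappa_0=\kappa_0$. Each call of Thin contributes at most $K^4\kappa_0/k\le\kappa_0$, and Spread contributes at most $\kappa_0$.

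After four passes, the remaining set has expected size $O(\kappa(A)/K^4)=O(\kappa(A)/T)$, where $A$ is the original input. By Theorem 2 and a union bound, each iteration of Step 2 is the last one with probability at least $1-1/m$, whatever happened before. Given the remaining set, the expected number of iterations is thus at most $2$. So Step 2 has expected volume $O(\kappa(A))$.

The four passes take $O(T)$ rounds. For every constant integer $c$, Step 2 takes more than $cT$ rounds with probability at most $m^{-c}$. ∎

**Extension to the CONGEST Model.** Algorithm 2 needs no global operation and applies to arbitrary conflict graphs. The *neighborhood independence* $\beta$ of a graph is the largest size of an independent set contained in a closed neighborhood. It is at most $d$ for the line graph of a rank-$d$ hypergraph.

**Corollary 1.** *Let $G$ have $N$ nodes, maximum degree $\Delta_G\ge1$, neighborhood independence $\beta$ and positive integer node weights at most $W=N^{O(1)}$. Assume that the nodes know $N$, $\Delta_G$ and $W$. In the CONGEST model one can compute an independent set*

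1. *in $O(\log N)$ rounds, whose weight is at least $1/\beta$ of the optimum with probability at least $1-N^{-c}$, for any constant $c$;*
2. *in $O(\log(\Delta_G/\varepsilon))$ rounds, whose expected weight is at least $(1-2\varepsilon)/\beta$ of the optimum, for any $\varepsilon\in(0,1/2)$.*

*Proof.* Represent each node by a hyperedge that consists of its incident graph edges and one private element. The line graph of this hypergraph is $G$, and neighbors share exactly one element. So the residual of a node that has not been pushed is its weight minus the values of its pushed neighbors.

Active residuals are integers between $1$ and $W$. A round of BackOff, or of the unwinding, therefore takes $O(1)$ CONGEST rounds.

Put $y_u=0$ for nodes that are never pushed. Every inactive node $v$ satisfies
$$(1-\varepsilon)\,\omega(v)\le\sum_{u\in N[v]}y_u.$$
Summing the right side over an optimal independent set counts each $y_u$ at most $\beta$ times. The output has weight at least $\sum_uy_u$ by Lemma 1.

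For the first statement take $\varepsilon=1/(2W)$. By integrality, inactive nodes have residual at most $0$, so the factor $1-\varepsilon$ disappears. Apply Theorem 2 with $\delta=N^{-c-1}$. For the second statement apply it with $\delta=\varepsilon$ and take expectations, using $(1-\varepsilon)^2\ge1-2\varepsilon$. ∎

## 5 Implementation Details

### 5.1 Rounds

A *stage* is one call of BackOff, Thin or Spread within a pass, or all of Step 2 of Exhaust. There are only constantly many stages. At the start of a stage, we restrict both incidence arrays to the participating edges and the vertices they meet. Prefix sums do this in $O(\log\kappa)$ time and $O(\kappa)$ work.

A round consists of four phases.

1. Each edge sums the prices of its vertices, tests whether it is active, and draws its mark.
2. Each vertex finds the first marked edge that contains it.
3. Each edge tests whether one of its vertices found an edge that precedes it.
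4. Each pushed edge records its value and the round number, and raises its prices.

The writes in the last phase are exclusive, because pushed edges are disjoint. The other phases are sums, maxima and ORs over lists of length at most $d$ or $\Delta$. On a CREW PRAM they take $O(\log\Delta+\log d)$ time and work proportional to the volume.

On a Sum-CRCW PRAM, sums and ORs take constant time. The maximum of $s$ values takes $O(\log\log s)$ time and $O(s)$ work when concurrent writes can compute an OR [21]. So a round takes $O(\log\log\Delta)$ time. If writes can also be combined by maximum, Phase 2 needs two writes, one for the residual or size and one for the identifier. A round then takes constant time.

### 5.2 Selecting and Scheduling Edges

In a stage with $R$ rounds and probability bound $\tau$, one random number per edge decides whether the edge is ever a candidate. This has probability $1-(1-\tau)^R$. A participating edge then generates its candidate rounds as it goes. If it has not been a candidate yet and $j$ rounds remain, it becomes one with probability $\tau/(1-(1-\tau)^j)$. After its first candidate round, the probability is $\tau$. These values are tabulated in $O(T)$ time and work.

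The test set of Thin is evaluated like one additional round without pushes.

Spread needs both incidence arrays stably sorted by round number, which is a key in $\{1,\dots,T\}$. We split each array into blocks of $T$ entries, and one processor counts the keys of each block. A prefix sum over the counters, ordered by key and then by block, gives the target positions. This takes $O(T+\log\kappa)$ time and $O(\kappa+T)=O(\kappa)$ work.

To unwind the stack, we replay the rounds in reverse on the same arrays. An edge pushed in the current round joins $M$ if none of its vertices is covered. This costs asymptotically no more than the forward computation.

### 5.3 The Complete Algorithm

*Proof of Theorem 1.* Run Algorithm 1 and use Exhaust$(E\setminus N[e^*])$ for Step 2. Lemma 3 gives the ratio on every run.

Steps 1 and 3 need a constant number of sums, maxima and filters over the incidence arrays. In particular, $s(f)$ is the sum over $v\in f$ of the degree of $v$ in $F$. These steps take $O(\log\kappa)$ time and $O(\kappa)$ work.

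To make the matching maximal, run Exhaust again on the edges disjoint from it, with unit weights and prices reset to zero. Now an edge is inactive exactly if it or one of its neighbors has been pushed. The pushed edges therefore form a maximal matching of this set, and we add them.

By Theorem 3 and Sections 5.1 and 5.2, the expected work is $O(\kappa)$. W.h.p. there are $O(\log m)$ rounds, and all other steps together take $O(\log\kappa)=O(\log m+\log d)$ time. The three time bounds follow from the cost of a round. ∎

## 6 Conclusion

We have shown that the greedy ratio $1/d$ for weighted hypergraph matching can be reached with $O(\kappa)$ expected work and $O(\log m)$ rounds w.h.p., for every rank and arbitrary positive weights under unit-cost arithmetic.

The algorithms have not been tested experimentally. Algorithm 2 adds only prices, marking probabilities and a stack to local max, so it is a natural candidate for a GPU implementation. The constants in our analysis of Algorithm 3 are large.

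Three questions remain open. Our work bound holds in expectation, and we do not know whether it can be obtained w.h.p. The exact ratio for real weights uses a global step, and we do not know how to obtain it in $O(\log m)$ rounds in which neighbors exchange only a constant number of weights. Finally, it would be interesting to extend the bounds to weighted $b$-matchings.
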